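# A Short Convergence Proof for Stochastic Momentum Tracking Push-Pull over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric communication and gradient noise make decentralized momentum methods hard to analyze. For Stochastic Momentum Tracking Push-Pull (SMTPP), Fan, Liao, Xu, Guo and Dian derive a non-convex convergence rate from four coupled error recursions and a weighted Lyapunov function. We give a short proof in which one scalar inequality replaces that system. Momentum and tracking are commuting linear filters of the gradients, so the necessary error bounds follow from the triangle inequality for a norm on trajectories. The proof allows arbitrary data heterogeneity, graphs that merely share a root, and step sizes proportional to the momentum coefficient. Its constants are explicit. It also replaces the $\mathcal O(\lambda^2\sigma^2n)$ error floor by terms that vanish with the step size, which gives linear speedup at every fixed momentum coefficient.

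## I. Introduction

In decentralized optimization, agents minimize the average of their losses while communicating only with neighbors. On directed networks, the Push-Pull method [1], [2] mixes models with a row-stochastic matrix and tracks gradients with a column-stochastic one. On undirected networks, tracking has been combined with momentum to handle heterogeneous data [3].

Fan et al. [4] joined these ideas in SMTPP. Their Theorem 1 states that, for a momentum coefficient $\lambda\in(0,1)$ and a sufficiently small step size $\eta\le\mathcal O(\lambda)$,

$$
\frac1T\sum_{k=0}^{T-1}\mathbb E|\nabla F(\bar x_k)|^2\le\frac{16(\mathcal V_0-\mathcal V_T)}{\eta c_\pi T}+\mathcal O\Big(\frac{\eta\sigma^2}{n}+\lambda^2\sigma^2n\Big).\tag{1}
$$

Here $c_\pi$ is a network constant, and $\mathcal V_k$ is a nonnegative potential whose initial value is the objective gap plus $\mathcal O(\eta)$. Their proof, the only one we know for SMTPP, uses eight lemmas, a $4\times4$ transition matrix, and twelve inequalities for the Lyapunov weights.

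Related algorithms have been analyzed in other ways. Linear speedup without momentum is studied in [5], [6], in the latter by descent over blocks of iterations. Dong et al. [7] treat recursive momentum under mean-squared smoothness by combining a descent inequality with four time-summed error bounds. The closest argument to ours is that of Wang et al. [8] for Push-Pull without momentum on periodic networks. They split the tracker into gradient and noise parts and absorb the noise part into an auxiliary iterate. None of these results covers (1).

We borrow the noise correction from [8] and the summed mixing constants from [6], [7]. The momentum shift in our virtual sequence is the one in [4], familiar from heavy-ball analysis [9]. Small-gain arguments for gradient tracking go back to [10]. Our contribution is to reduce the error analysis to one scalar. The momentum average has gain one and commutes with time differences, so proving convergence requires no estimate of how well the momentum approximates the gradient. Weighted norms, a transition matrix and a choice of Lyapunov weights are not needed either.

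Section II fixes the setting, Section III gives the analysis, and Section IV concludes. Appendices A–E contain the convergence proof. Appendix F converts the result to the particular potential of [4], including its terminal term.

## II. Problem Setup

### A. Problem Formulation

A network of $n\ge2$ agents seeks a stationary point of

$$
F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d.\tag{2}
$$

Points and gradients are row vectors, and $F^*=\inf F$. If $\mathbf X\in\mathbb R^{n\times d}$ has rows $x_i$, then $\nabla\mathbf F(\mathbf X)$ has rows $\nabla f_i(x_i)$. Unless stated otherwise, constants in $\mathcal O(\cdot)$ depend only on the network and the smoothness constant.

### B. Assumptions

The graph of a nonnegative matrix $\mathbf W$ has an edge from $j$ to $i$ when $W_{ij}>0$.

**Assumption 1.** The matrices $\mathbf R$ and $\mathbf C^\top$ are row-stochastic with positive diagonals. Their graphs have spanning trees with a common root.

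**Assumption 2.** Each $f_i$ is bounded below and has an $L$-Lipschitz gradient.

**Assumption 3.** The oracles satisfy $\mathbb Eg_i(x;\xi)=\nabla f_i(x)$ and $\mathbb E|g_i(x;\xi)-\nabla f_i(x)|^2\le\sigma^2$. Samples are independent across agents and iterations.

**Remark 1.** These are the assumptions of [4], where independence is used implicitly to obtain the variance $\sigma^2/n$. Neither strong connectivity nor bounded heterogeneity is required.

## III. Algorithm and Convergence Analysis

### A. The SMTPP Algorithm

Let $\lambda\in(0,1]$ and $\beta=1-\lambda$. The algorithm of [4] starts from $\mathbf X_0=\mathbf 1x_0$ and $\mathbf M_0=\mathbf V_0=0$, and iterates

$$
\begin{aligned}
\mathbf X_{k+1}&=\mathbf R(\mathbf X_k-\eta\mathbf V_k),\\
\mathbf M_{k+1}&=\beta\mathbf M_k+\lambda\mathbf G_{k+1},\\
\mathbf V_{k+1}&=\mathbf C\mathbf V_k+\mathbf M_{k+1}-\mathbf M_k.
\end{aligned}\tag{3}
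$$

The rows of $\mathbf G_k$ are the stochastic gradients sampled at the rows of $\mathbf X_k$. For $k\ge1$, write $\mathbf G_k=\mathbf D_k+\mathbf N_k$, where $\mathbf D_k=\nabla\mathbf F(\mathbf X_k)$ and $\mathbf N_k$ is the noise. The first step does not move the models: $\mathbf X_1=\mathbf X_0$.

### B. Preliminary Lemmas

**Lemma 1 (Geometric Mixing).** *There are probability vectors $\pi_R,\pi_C$ such that $\mathbf R^j\to\Pi_R:=\mathbf 1\pi_R^\top$ and $\mathbf C^j\to\Pi_C:=\pi_C\mathbf 1^\top$ geometrically. Moreover, $c_\pi:=n\pi_R^\top\pi_C>0$.*

*Proof.* See Appendix A.

Set $\bar x_k=\pi_R^\top\mathbf X_k$ and $\gamma=\eta c_\pi$. With $\|\cdot\|_2$ the spectral norm, define

$$
\begin{aligned}
a&=\|\Pi_R\|_2+\sum_{j\ge1}\|\mathbf R^j-\Pi_R\|_2, &\mu&=b\|\Pi_R\|_2/c_\pi,\\
b&=\max\Big\{\|\Pi_C\|_2,\ \sum_{j\ge0}\|\mathbf C^j-\Pi_C\|_2\Big\}, &\kappa&=25\mu ab^2L.
\end{aligned}\tag{4}
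$$

Nonzero projections have norm at least one, and $c_\pi=\|\Pi_R\Pi_C\|_2$. Hence $a,b,\mu\ge1$ and $c_\pi\le ab$. From now on we assume

$$
\varepsilon:=\kappa\eta/\lambda\le1,
$$

which implies $L\gamma\le1$.

**Definition 1 (Trajectory Norm and Filters).** For row vectors, $|\cdot|$ is the Euclidean norm. For $\mathbf A\in\mathbb R^{n\times d}$, put $|\mathbf A|=\|\mathbf A\|_F/\sqrt n$ and $\bar A=\mathbf 1^\top\mathbf A/n$. Then $|\mathbf 1x|=|x|$, $|\bar A|\le|\mathbf A|$ and $|\pi_R^\top\mathbf A|\le\|\Pi_R\|_2|\mathbf A|$.

Fix $T\ge2$. For a random sequence $\mathbf A=(\mathbf A_k)_{k\ge1}$, put

$$
\|\mathbf A\|=\Big(\sum_{k=1}^{T-1}\mathbb E|\mathbf A_k|^2\Big)^{1/2}.
$$

A *filter* is a map $(\mathcal H\mathbf A)_k=\sum_{j\ge0}H_j\mathbf A_{k-j}$ with deterministic coefficients, where the input is taken to be zero at indices $k\le0$. Its *gain* is $\sum_j\|H_j\|_2$.

A delay cannot increase the trajectory norm, so the triangle inequality gives

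$$
\|\mathcal H\mathbf A\|\le\operatorname{gain}(\mathcal H)\,\|\mathbf A\|.\tag{5}
$$

All norms below are finite, by induction from (3) and Assumptions 2–3. We use three filters:

- the difference $(\Delta\mathbf A)_k=\mathbf A_k-\mathbf A_{k-1}$, of gain $2$;
- the average $\Lambda$, with coefficients $\lambda\beta^j$ and gain $1$;
- the mixing residual $\mathcal C$, with coefficients $\mathbf C^j-\Pi_C$ and gain at most $b$.

They commute because the first two have scalar coefficients. Unrolling (3) gives $\mathbf V_k=\sum_{j\ge0}\mathbf C^j(\Delta\mathbf M)_{k-j}$ and $\mathbf X_k=\mathbf X_0-\eta\sum_{j\ge1}\mathbf R^j\mathbf V_{k-j}$. Consequently,

$$
\mathbf M=\Lambda(\mathbf D+\mathbf N),\qquad \mathbf V=\Pi_C\mathbf M+\mathcal C\Delta\mathbf M,\qquad\bar V=\bar M,\tag{6}
$$

$$
\mathbf X_k-\mathbf 1\bar x_k=-\eta\sum_{j\ge1}(\mathbf R^j-\Pi_R)\mathbf V_{k-j},\qquad \bar x_{k+1}=\bar x_k-\eta\pi_R^\top\mathbf V_k.\tag{7}
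$$

Initialization and noise will enter through

$$
\zeta=|\nabla\mathbf F(\mathbf X_0)|,\qquad \omega=\zeta\sqrt{\lambda(1-\beta^T)},\qquad s=\sigma\sqrt T\big(\sqrt{\lambda/n}+2\lambda\big).
$$

**Lemma 2 (Gain Bounds).** *The iterates satisfy*

$$
\|\mathbf X-\mathbf 1\bar x\|\le a\eta\|\mathbf V\|,\tag{8a}
$$

$$
\|\Lambda\Delta\mathbf D\|\le2aL\eta\|\mathbf V\|+\omega,\tag{8b}
$$

$$
\|\mathbf V\|\le b\big(\|\bar D\|+\|\Lambda\Delta\mathbf D\|+s\big).\tag{8c}
$$

*Proof.* See Appendix B.

Let $\tilde z_k=\bar x_k-(\gamma\beta/\lambda)\bar M_{k-1}$ be the virtual sequence of [4]. Following the idea of [8], we correct it by the filtered noise, and set

$$
z_k=\tilde z_k+\eta\pi_R^\top(\mathcal C\Lambda\mathbf N)_{k-1},\qquad u=\bar D+c_\pi^{-1}\pi_R^\top\mathcal C\Lambda\Delta\mathbf D.\tag{9}
$$

In particular, $z_0=z_1=x_0$.

**Lemma 3 (Descent Inequality).** *For $k\ge1$ we have $z_{k+1}=z_k-\gamma(u_k+\bar N_k)$. Furthermore,*

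$$
\|\nabla F(z)\|^2-\|\nabla F(z)-u\|^2\le\frac{2\big(F(x_0)-\mathbb EF(z_T)\big)}{\gamma}+\frac{TL\gamma\sigma^2}{n}.\tag{10}
$$

*Proof.* See Appendix C.

### C. Stability of the Error System

We compare the gradient size $h$ with a single error $e$:

$$
h=\|\nabla F(z)\|,\qquad e=L\|z-\bar x\|+L\|\mathbf X-\mathbf 1\bar x\|+\mu\|\Lambda\Delta\mathbf D\|.\tag{11}
$$

**Lemma 4 (Scalar Error Bound).** *Both $\nabla F(\bar x)$ and $u$ are within distance $e$ of $\nabla F(z)$ in the trajectory norm, and*

$$
4e\le h+\varepsilon s+5\mu\omega.\tag{12}
$$

*Proof.* See Appendix D.

### D. Convergence Analysis

To state the result in the form (1), define the nonnegative quantity

$$
\mathcal U_k=\mathbb EF(z_k)-F^*+5\gamma\mu^2\lambda\beta^k\zeta^2.\tag{13}
$$

Its initial value is $\mathcal U_0=F(x_0)-F^*+\mathcal O(\eta\lambda\zeta^2)$.

**Theorem 1 (Non-convex Convergence Rate).** *Under Assumptions 1–3, let $\lambda\in(0,1]$ and $0<\eta\le\lambda/\kappa$. For every $T\ge2$,*

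$$
\frac1T\sum_{k=0}^{T-1}\mathbb E|\nabla F(\bar x_k)|^2\le\frac{16(\mathcal U_0-\mathcal U_T)}{\eta c_\pi T}+\frac{8c_\pi L\eta\sigma^2}{n}+3\kappa^2\eta^2\sigma^2\Big(\frac1{\lambda n}+4\Big).\tag{14}
$$

*The noise terms sum to at most $(8c_\pi L+3\kappa)\eta\sigma^2/n+12\lambda^2\sigma^2$. With $\mathcal U_T$ omitted, the bound also holds for $T=1$.*

*Proof.* See Appendix E.

All noise terms in (14) vanish as $\eta\to0$, so exact convergence does not require $\lambda\to0$.

**Corollary 1 (Linear Speedup).** *Fix $\lambda$ and take $\eta=c_\pi^{-1}\sqrt{n/T}$, with $T$ large enough that $\eta\le\lambda/\kappa$. Then*

$$
\frac1T\sum_{k=0}^{T-1}\mathbb E|\nabla F(\bar x_k)|^2\le\frac{16(F(x_0)-F^*)+8L\sigma^2}{\sqrt{nT}}+\mathcal O\Big(\frac{\lambda\zeta^2+(\lambda^{-1}+n)\sigma^2}{T}\Big).
$$

*Proof.* Substitute into (14) and use $\mathcal U_T\ge0$. ∎

The potential $\mathcal U$ can be exchanged for the one constructed in the appendix of [4], namely

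$$
\begin{aligned}
\mathcal V_k={}&\mathbb EF(\tilde z_k)-F^*+p_1\mathbb E\|\mathbf X_k-\Pi_R\mathbf X_k\|_R^2+p_2\mathbb E\|\mathbf V_k-\Pi_C\mathbf V_k\|_C^2\\
&+p_3\mathbb E\|\mathbf M_k-\nabla\mathbf F(\mathbf X_k)\|_F^2+p_4\mathbb E|\bar M_{k-1}|^2.
\end{aligned}\tag{15}
$$

Its norms and weights are recalled in Appendix F.

**Corollary 2 (Original Form).** *We have $\mathcal U_0\le\mathcal V_0$. Moreover, (1) holds with the potential (15) for every $T\ge2$, provided $\eta/\lambda$ is below a positive constant depending only on the network and $L$.*

*Proof.* See Appendix F.

**Remark 2.** For $T=1$, the term $-\mathcal V_T$ must be omitted from (1), and Theorem 1 then applies. Indeed, if $\sigma=0$, then $\mathbf X_1=\mathbf X_0$ gives $\mathcal V_0-\mathcal V_1\le np_3(1-\beta^2)\zeta^2$ with $p_3=\mathcal O(\eta)$. The right side of (1) would be at most $\mathcal O(\lambda\zeta^2)$ for arbitrarily small $\lambda$, while the left side is $|\nabla F(x_0)|^2$.

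## IV. Conclusion

The convergence rate of SMTPP follows from three filter estimates, a descent inequality, and one scalar error bound. The argument keeps the assumptions and step-size scaling of [4]. It also shows that linear speedup holds with a fixed momentum coefficient. We have not optimized the dependence of $\kappa$ on the network.

## Appendix

### A. Proof of Lemma 1 (Geometric Mixing)

This is Doeblin's classical argument. Let $r$ be a common root. Every node is reachable from $r$ and has a self-loop, so all entries in column $r$ of $\mathbf R^n$ are at least some $\delta>0$.

For a column vector $y$, multiplication by $\mathbf R$ keeps its entries in $[\min y,\max y]$. Multiplication by $\mathbf R^n$ reduces $\max y-\min y$ to at most $1-\delta$ times its value. Hence $\mathbf R^j$ converges geometrically to a stochastic matrix $\mathbf 1\pi_R^\top$ with $(\pi_R)_r\ge\delta$. The same argument applies to $\mathbf C^\top$ and gives $(\pi_C)_r>0$. Thus $c_\pi>0$. ∎

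### B. Proof of Lemma 2 (Gain Bounds)

Applying (5) to (7) gives (8a).

By (7),

$$
\mathbf X_k-\mathbf X_{k-1}=\big(\Delta(\mathbf X-\mathbf 1\bar x)\big)_k-\eta\Pi_R\mathbf V_{k-1},
$$

which is a filter of $\mathbf V$ with gain at most $2a\eta$. The increments $\mathbf B_k:=\nabla\mathbf F(\mathbf X_k)-\nabla\mathbf F(\mathbf X_{k-1})$, $k\ge1$, therefore satisfy

$$
\|\mathbf B\|\le2aL\eta\|\mathbf V\|.\tag{16}
$$

The sequences $\Delta\mathbf D$ and $\mathbf B$ differ only at $k=1$, by $\nabla\mathbf F(\mathbf X_0)$. Hence

$$
(\Lambda\Delta\mathbf D)_k=(\Lambda\mathbf B)_k+\lambda\beta^{k-1}\nabla\mathbf F(\mathbf X_0).
$$

Since $\sum_{k=1}^T\lambda^2\beta^{2(k-1)}\le\lambda(1-\beta^T)$, this proves (8b).

Finally, (6) and $\Pi_C\mathbf M=\Pi_C\mathbf 1\bar M$ give

$$
\|\mathbf V\|\le b\big(\|\bar M\|+\|\Delta\mathbf M\|\big)\le b\big(\|\bar D\|+\|\Lambda\Delta\mathbf D\|+\|\Lambda\bar N\|+\|\Delta\Lambda\mathbf N\|\big).
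$$

The $\bar N_k$ are martingale differences with variance at most $\sigma^2/n$, and $\sum_j\lambda^2\beta^{2j}\le\lambda$. Thus $\|\Lambda\bar N\|\le\sigma\sqrt{T\lambda/n}$. Also $(\Delta\Lambda\mathbf N)_k=\lambda\mathbf N_k-\lambda(\Lambda\mathbf N)_{k-1}$, so $\|\Delta\Lambda\mathbf N\|\le2\lambda\sigma\sqrt T$. These two bounds sum to $s$, proving (8c). ∎

### C. Proof of Lemma 3 (Descent Inequality)

By (6) and (7),

$$
\bar x_{k+1}-\bar x_k=-\gamma\bar M_k-\eta\pi_R^\top(\mathcal C\Lambda\Delta\mathbf D)_k-\eta\pi_R^\top(\Delta\mathcal C\Lambda\mathbf N)_k.
$$

The noise correction in (9) cancels the last term. The momentum shift replaces $\bar M_k$ by

$$
\bar M_k+\frac\beta\lambda(\bar M_k-\bar M_{k-1})=\bar D_k+\bar N_k.
$$

Thus $z_{k+1}=z_k-\gamma(u_k+\bar N_k)$.

Both $z_k$ and $u_k$ depend only on samples drawn before time $k$. The usual biased-SGD computation (as in [11]) now gives, by smoothness and $L\gamma\le1$,

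$$
\begin{aligned}
\mathbb EF(z_{k+1})-\mathbb EF(z_k)&\le-\gamma\,\mathbb E\langle\nabla F(z_k),u_k\rangle+\frac\gamma2\mathbb E|u_k|^2+\frac{L\gamma^2\sigma^2}{2n}\\
&=-\frac\gamma2\mathbb E\big(|\nabla F(z_k)|^2-|\nabla F(z_k)-u_k|^2\big)+\frac{L\gamma^2\sigma^2}{2n}.
\end{aligned}
$$

Sum over $k=1,\dots,T-1$. ∎

### D. Proof of Lemma 4 (Scalar Error Bound)

The three summands of $e$ bound the three successive distances in the chain

$$
\nabla F(z),\quad\nabla F(\bar x),\quad\bar D,\quad u.
$$

This proves the first claim. Since $\mu\ge1$, it also gives $\|\bar D\|+\|\Lambda\Delta\mathbf D\|\le h+e$. By (8c),

$$
\|\mathbf V\|\le b(h+e+s).\tag{17}
$$

Next, (9), $\bar M=\bar V$ and $c_\pi\le ab$ yield

$$
\|z-\bar x\|\le\frac\gamma\lambda\|\mathbf V\|+ab\eta\sigma\sqrt T\le\frac{ab\eta}{\lambda}\big(\|\mathbf V\|+s\big).
$$

Insert this bound, (8a) and (8b) into the definition of $e$, and then use (17):

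$$
e\le\frac{\mu abL\eta}{\lambda}\big(4\|\mathbf V\|+s\big)+\mu\omega\le\frac\varepsilon5(h+e+s)+\mu\omega.
$$

As $\varepsilon\le1$, this implies (12). ∎

### E. Proof of Theorem 1 (Convergence Rate)

Let $S=\sum_{k=0}^{T-1}\mathbb E|\nabla F(\bar x_k)|^2$ and $q=\varepsilon s+5\mu\omega$. Since $\bar x_0=\bar x_1$, Lemma 4 gives

$$
S\le2\|\nabla F(\bar x)\|^2\le4h^2+4e^2,\qquad 12e^2\le\tfrac34(h+q)^2\le3h^2+q^2.
$$

Adding these inequalities yields $S+h^2\le8(h^2-e^2)+q^2$. By Lemma 4, $h^2-e^2$ is at most the left side of (10). Writing out $s$ expresses $q$ as a sum of three terms, so Cauchy–Schwarz gives

$$
S+h^2\le\frac{16\big(F(x_0)-\mathbb EF(z_T)\big)}\gamma+75\mu^2\omega^2+T\sigma^2\Big(\frac{8L\gamma}n+\frac{3\varepsilon^2\lambda}n+12\varepsilon^2\lambda^2\Big).\tag{18}
$$

The first two terms on the right sum to at most $16(\mathcal U_0-\mathcal U_T)/\gamma$. Substituting $\varepsilon=\kappa\eta/\lambda$ proves (14), and $\kappa\eta\le\lambda$ gives the stated bound on the noise terms.

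For $T=1$, use $|\nabla F(x_0)|^2\le2L(F(x_0)-F^*)\le2\mathcal U_0/\gamma$. ∎

### F. Proof of Corollary 2 (Original Form)

We use only definitions from [4].

**Step 1. The norms and weights.** The norms in (15) are chosen so that $\|\cdot\|_F\le\|\cdot\|_\nu\le\delta_\nu\|\cdot\|_F$ for $\nu\in\{R,C\}$, and

$$
\|(\mathbf C-\Pi_C)\mathbf A\|_C\le\rho_C\|(\mathbf I-\Pi_C)\mathbf A\|_C,\qquad\rho_C<1.
$$

Put $\tau=\delta_C^2\|\mathbf I-\Pi_C\|_2^2/(1-\rho_C^2)$. The weights chosen in [4, proof of Lemma 8] satisfy

$$
p_1=1,\quad p_2,p_3=\mathcal O(\eta),\quad p_4=\mathcal O(\varepsilon^2),\quad p_2\ge\frac{24\eta\|\pi_R\|_2^2}{c_\pi(1-\rho_C^2)},\quad p_3\ge6\tau p_2.
$$

In the notation of that paper, the last two inequalities come from $c_z\ge\|\pi_R\|_2^2/c_\pi$ and $c_5\ge3C_{\rm tr}=6\tau$.

We have $\|\mathbf C^j-\Pi_C\|_2\le\delta_C\rho_C^j\|\mathbf I-\Pi_C\|_2$. Also $\|\Pi_C\|_2\le2\|\mathbf I-\Pi_C\|_2$, because $\mathbf I-\Pi_C$ is a nonzero projection. Hence $b^2\le4\tau/(1-\rho_C^2)$. Together with $\|\Pi_R\|_2^2=n\|\pi_R\|_2^2$, this gives

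$$
np_3\ge36\gamma\mu^2,\qquad\mathcal V_0=F(x_0)-F^*+np_3\zeta^2\ge\mathcal U_0.\tag{19}
$$

This already proves (1) with $-\mathcal V_T$ omitted.

**Step 2. The terminal value.** Let $\mathcal R$ denote any quantity of size

$$
\mathcal O\big(\varepsilon(h^2+\omega^2)+T\sigma^2(\eta/n+n\lambda^2)\big).
$$

By (12), $\varepsilon(h+e+s)^2=\mathcal R$. Thus $\varepsilon\|\mathbf V\|^2$, $\varepsilon\|\bar D\|^2$ and $\varepsilon\|u\|^2$ are all $\mathcal R$. We also use $\eta=\mathcal O(\varepsilon)$ and $\mathbb E|(\Lambda\mathbf N)_k|^2\le T\lambda^2\sigma^2$ for $k\le T$.

The filters behind (8a) and (16) involve only strictly earlier values of $\mathbf V$. Those two bounds therefore remain valid when the sums on their left sides include $k=T$. We now bound the five parts of $\mathcal V_T$.

1. Write $\tilde z_T=z_T-\gamma w$. By (9), $\mathbb E|w|^2\le\mu^2T\lambda^2\sigma^2$. The recursion in Lemma 3 gives $\mathbb E|\nabla F(z_T)|^2\le2h^2+2L^2\gamma^2(\|u\|^2+\sigma^2/n)$. By smoothness and Young's inequality,
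$$
\frac{16}\gamma\mathbb E\big(F(\tilde z_T)-F(z_T)\big)\le\tfrac14\mathbb E|\nabla F(z_T)|^2+\mathcal O(\mathbb E|w|^2)\le\tfrac12h^2+\mathcal R.
$$

2. By (8a), the $p_1$ term is $\mathcal O(\eta^2\|\mathbf V\|^2)=\gamma\mathcal R$.

3. By (6), Cauchy–Schwarz and the estimates in Appendix B,
$$
\mathbb E\|\mathbf V_T-\Pi_C\mathbf V_T\|_C^2\le n\tau\sum_{k=1}^T\mathbb E|(\Delta\mathbf M)_k|^2\le n\tau\big(\omega+2aL\eta\|\mathbf V\|+2\lambda\sigma\sqrt T\big)^2.
$$
This is at most $2n\tau\omega^2+\mathcal R$. The $p_2$ term is therefore at most $\frac13np_3(1-\beta^T)\zeta^2+\gamma\mathcal R$.

4. Unrolling the momentum update gives
$$
\mathbf M_T-\nabla\mathbf F(\mathbf X_T)=\big[(\Lambda\mathbf N)_T-\beta^T\nabla\mathbf F(\mathbf X_0)\big]-\sum_{j=0}^{T-1}\beta^{j+1}\mathbf B_{T-j}.
$$
The noise is centered, so the bracket has mean square at most $T\lambda^2\sigma^2+\beta^{2T}\zeta^2$. By (16) and Cauchy–Schwarz, the sum has mean square $\mathcal O(\eta^2\|\mathbf V\|^2/\lambda)$. Apply Young's inequality with factors $1+\lambda$ and $1+1/\lambda$. Since $(1+\lambda)\beta^T\le1$, the $p_3$ term is at most $np_3\beta^T\zeta^2+\gamma\mathcal R$.

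5. By Cauchy–Schwarz and orthogonality of the noise, $\mathbb E|\bar M_{T-1}|^2\le2\lambda\|\bar D\|^2+2T\lambda^2\sigma^2/n$. Since $p_4/\gamma=\mathcal O(\varepsilon/\lambda)$, the $p_4$ term is $\gamma\mathcal R$.

Adding these estimates and using (19), we obtain

$$
\frac{16(\mathcal V_0-\mathcal V_T)}\gamma\ge\frac{16\big(F(x_0)-\mathbb EF(z_T)\big)}\gamma-\frac{h^2}2+384\mu^2\omega^2-\mathcal R.
$$

Comparison with (18) gives

$$
S\le\frac{16(\mathcal V_0-\mathcal V_T)}\gamma-\frac{h^2}2-309\mu^2\omega^2+\mathcal R.
$$

Once $\varepsilon$ is below a constant depending only on the network and $L$, the two negative terms absorb the part $\mathcal O(\varepsilon(h^2+\omega^2))$ of $\mathcal R$. Dividing by $T$ proves (1). ∎
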